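# Serial dependence as a substitute for learning in forecast evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal tests of population predictive ability require machine learning forecasts to converge faster than $n^{-1/4}$. With independent observations and a black-box learner, this requirement can be neither weakened nor verified. We show that the time ordering of the data changes this limit, and we determine by how much. For Markov predictors, the minimax error for a smooth evaluation risk has order $n^{-1/2}+a\min(a,d)+a^3$, where $a$ is the error of the forecast and $d$ is the error in the difference between forecast and backcast. Time reversibility gives $d=0$. Gaussian inference then needs only $o(n^{-1/6})$ learning rates and no Riesz representer, and it attains an efficiency bound strictly above the classical one. Confidence intervals of optimal length also exist that are valid for every learner, refitted at every date. For dense linear forecasts with exogenous autoregressive predictors of any dimension, reversible or not, the minimax error is $n^{-1/2}(\sqrt n\,a^2)^{\omega+o(1)}$. The exponent $\omega<1$ is a harmonic measure determined by the persistence of the predictors.

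## 1 Introduction

Whether a forecasting rule has economic value is a question about its population risk under the decision maker's loss (Diebold and Mariano, 1995; West, 1996). Only a fitted version of the rule is observed, and it is often trained under a different loss. Quaini (2026) shows that an orthogonal score restores valid out-of-sample inference in this setting, provided that

$$\sqrt n\,(a_n^2+a_nc_n)\to0. \tag{1}$$

Here $a_n$ is the error of the forecast and $c_n$ is the error of a Riesz representer. Condition (1) is hard to establish for cross-validated or neural learners. The simulations in that paper show overrejection when learning is slow.

For independent observations and black-box fits, remainders of this form are unimprovable (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2024). The data also cannot certify that the learning error is small (Barber, 2020). Extensions of double machine learning (Chernozhukov et al., 2018) to time series have therefore aimed to recover (1) despite dependence.

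We ask whether (1) is also the limit for time series, and find that it need not be. Past observations that add nothing to a forecast can still reveal its error. The simplest case is a reversible Markov chain: given today's state, yesterday's outcome and tomorrow's outcome are independent draws from the same law. More generally, a function of the past can be a noisy but nearly unbiased measurement of the population forecast. We call it a *backward proxy*.

Our main contribution is to find the exact gain from such proxies in two classes of models.

- **Markov predictors.** The minimax error is $n^{-1/2}+a\min(a,d)+a^3$ (Theorem 3). Only the time-asymmetric part of the forecast must be learned at a product rate. Between the learning rates $n^{-1/4}$ and $n^{-1/6}$ we obtain the exact asymptotic variance bound (Theorem 4).
- **Exogenous persistent predictors.** For linear forecasts with no restriction on sparsity or dimension, the minimax exponent is a harmonic measure (Theorem 5). Polynomial rates are attainable with no learning at all.

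The accompanying procedures allow overlapping training windows and refitting at every date. Theorem 2 gives Wald inference under a third-order version of (1). With an exact proxy, Theorem 1 gives finite-sample coverage with no learning condition and no variance condition.

These gains have a price. The evaluated rule must use predictors that summarize the relevant past, and a proxy must be available. Some restriction is unavoidable, because the framework of Quaini (2026) contains independent sampling. Theorem 3 and Proposition 2 show that the gains vanish when nothing is known about time asymmetry.

Several ingredients have precedents. Higher-order orthogonality, with its $n^{-1/6}$ threshold, is studied by Mackey, Syrgkanis and Zadik (2018). Bonhomme et al. (2026) obtain it from independent copies of the data, and Johnson et al. (2024) use pairs of labels to assess a fitted predictor. Our score uses the same algebra, with the second copy supplied by the single observed path. That the lag-two autocovariance of a reversible chain is the variance of a conditional mean is classical (Liu, Wong and Kong, 1994). Ciganovic, D'Amario and Tancioni (2026) use reversibility to arrange cross-fitting, but retain the $n^{-1/4}$ condition. Other improvements on product rates use a basis or function class for the nuisance functions (Robins et al., 2008; Gu et al., 2026; Chernozhukov and Shi, 2026). We use none. Our Markov lower bounds rest on a construction that inserts hidden heterogeneity into a given chain and leaves an explicit likelihood for the whole path.

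### 1.1 Notation

The $L^p$ norm under the stationary law is $\|\cdot\|_p$. A dot denotes differentiation in the forecast. Population expectations and norms hold fitted functions fixed. The constant $C$ may change between displays and does not depend on $n$ or on the learning errors. We write $x\lesssim y$ for $x\le Cy$, $x\asymp y$ when both inequalities hold, and $x_n\ll y_n$ for $x_n/y_n\to0$.

Section 2 introduces proxies and scores, and Section 3 develops inference. Sections 4 and 5 give the minimax results. Appendix A collects technical conditions, and the supplement contains all proofs.

## 2 Population theory

### 2.1 Forecasting rules and risk targets

Let $Z_t=(X_t,Y_t,S_t)$ be strictly stationary. The outcome is $Y_t\in[0,1]$. The predictors $X_t$ and a vector $S_t$ of past observations are available at the forecast origin. Squared-loss training targets $m(x):=E(Y_t\mid X_t=x)$, and the evaluation target is

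$$\theta:=E\,g\{X_t,Y_t,m(X_t)\}.$$

For example, $g(x,y,z)=q(x)[\ell(y,z)-\ell\{y,f_2(x)\}]$ compares the rule with a fixed benchmark $f_2$, under a loss $\ell$ and an instrument $q$. Put $\bar g(x,z):=E\{g(x,Y_t,z)\mid X_t=x\}$. The representer and the curvature are

$$\alpha_0(x):=\dot{\bar g}\{x,m(x)\},\qquad \gamma_0(x):=\ddot{\bar g}\{x,m(x)\}.$$

**Assumption 1 (Complete predictors).** $Y_t$ and $S_t$ are conditionally independent given $X_t$.

### 2.2 Backward proxies

A backward proxy is a variable $V_t=v(X_t,S_t)$. Its conditional bias is

$$D_v(x):=E(V_t\mid X_t=x)-m(x).$$

The proxy is *exact* if $D_v=0$. Its conditional variance need not be small, so an exact proxy can be a poor forecast.

**Example 1 (Markov predictors).** Let $(X_t)$ be a stationary Markov chain, with $Y_t=y(X_{t+h})$ and $S_t=y(X_{t-h})$. Assumption 1 follows from the Markov property. Define the *time asymmetry*

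$$\delta(x):=E(Y_t-S_t\mid X_t=x).$$

The proxy $V_t=S_t+\widehat\delta(X_t)$ has bias $\widehat\delta-\delta$. The function $\delta$ is an ordinary regression function, and it can be simple when $m$ is not.

If the chain is reversible, then $\delta=0$ and $S_t$ is exact. This covers sampled gradient diffusions with arbitrary potentials, Gaussian first-order autoregressions with symmetric lag-one autocovariance, and invertible transformations of either.

**Example 2 (Exogenous predictors).** Let $(X_t)$ be Markov. Given its path, let the outcomes be independent, with the law of $Y_t$ depending only on $X_t$. Take $S_t$ to consist of lagged outcomes, and put $K\varphi(x):=E\{\varphi(X_{t-1})\mid X_t=x\}$. For a polynomial $p(z)=1+\sum_{j\ge1}p_jz^j$, the proxy $V_t=-\sum_{j\ge1}p_jY_{t-j}$ has bias $-p(K)m$. It is exact in the following cases.

- The predictor vector is retained with probability $\varrho>0$ and otherwise redrawn, and $p(z)=(1-z)(1-z/\varrho)$. Here $m$ is arbitrary.
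- The function $m$ lies in a finite-dimensional $K$-invariant space on which $K$ is invertible, and $p$ is the normalized characteristic polynomial. This allows irreversible regime switching in which the regime is an arbitrary unknown function of $X_t$.

If the coefficients of $p$ are estimated, the bias is bounded by a multiple of their error.

### 2.3 Scores and error bounds

Let $\nu=(f,\alpha,\gamma,v)$, where $f,\alpha,\gamma$ are functions of $X_t$ and $f$ takes values in $[0,1]$. Suppressing the arguments $X_t$ and $Y_t$ of these functions and of $g$, define

$$\phi_t(\nu):=g(f)+\alpha\,(Y_t-f)+\Big\{\dot g(f)-\alpha+\tfrac12\gamma\,(Y_t-f)\Big\}(V_t-f). \tag{2}$$

The choice $V_t=f(X_t)$ gives the mean-forecast score of Quaini (2026). Write

$$a:=\|f-m\|_3,\quad c:=\|\alpha-\alpha_0\|_2,\quad d:=\|D_v\|_2,\quad e:=\|\gamma-\gamma_0\|_3,$$

and let $L$ be the Lipschitz constant of $\dot g$.

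**Proposition 1 (Mean bounds).** *Suppose Assumption 1 and Appendix Assumption A1(i) hold.*

*(i) If $v$ is exact, then for every $f$ the scores $\phi_t^\pm(f):=\phi_t(f,0,\pm L,v)$ satisfy*

$$0\le\pm\{E\phi_t^\pm(f)-\theta\}\le L\|f-m\|_2^2. \tag{3}$$

*Moreover, $E\{(Y_t-f)(V_t-f)\}=\|f-m\|_2^2$.*

*(ii) If Appendix Assumption A1(ii) also holds, then for any $v$,*

$$|E\phi_t(\nu)-\theta|\lesssim d(a+c)+a^2(a+e). \tag{4}$$

An exact proxy thus makes the learning error of any forecast estimable without bias. It also removes the representer from the error bound.

For binary outcomes and $g=\ell$, the risk is $\theta=E\,H\{m(X_t)\}$ with $H(z):=z\ell(1,z)+(1-z)\ell(0,z)$. We may then use $H(z)$ in place of $g$, with $\alpha=\lambda H'(f)$ and $\gamma=H''(f)$. The score becomes

$$H(f)+H'(f)\{\lambda(Y_t-f)+(1-\lambda)(V_t-f)\}+\tfrac12H''(f)(Y_t-f)(V_t-f). \tag{5}$$

For smooth $H$, its mean error is $O(ad+a^3)$ when $\lambda=1$. For an exact proxy it is $O(a^3)$ for every fixed $\lambda$.

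## 3 Estimation and inference

### 3.1 Chronological fits

Let $\mathcal F_t$ be generated by $(Z_s:s\le t)$ and by fitting randomness independent of the data. Let $\beta(j)$ be the absolute regularity coefficients of $(Z_t)$, with $\beta(0):=1$.

**Assumption 2 (Chronological fits).** For an integer $b\ge1$, the fit used at date $t\in\{1,\dots,n\}$ is $\mathcal F_{t-2b}$-measurable.

### 3.2 Coverage without learning conditions

Suppose an exact proxy is known. Let $B_0$ be a known bound on $|\theta|$ and $|\phi_t^\pm|$. Assume that $b$ divides $n$, and split the evaluation dates into consecutive blocks $J_k$ of length $b$. Put

$$x_k^\pm(\vartheta):=\pm n^{-1/2}\sum_{t\in J_k}\{\vartheta-\phi_t^\pm(\widehat f_t)\}.$$

For a level $\tau\in(0,1)$, define

$$\mathcal C_n:=\Big\{\vartheta\in[-B_0,B_0]:\ \prod_k\{1+x_k^\pm(\vartheta)\}<(4/\tau)^2\text{ for both signs}\Big\}.$$

This applies the betting construction of Waudby-Smith and Ramdas (2024) to the two bounds in (3).

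**Theorem 1 (Coverage for every learner).** *Suppose Assumptions 1–2 and Appendix Assumption A1(i) hold, the proxy is exact, and $b\le\sqrt n/(12B_0)$. For arbitrary fits $\widehat f_t$, the set $\mathcal C_n$ is an interval and*

$$\operatorname{pr}(\theta\in\mathcal C_n)\ge1-\tau-2(n/b)\beta(b).$$

*Its length satisfies*

$$E|\mathcal C_n|\le\frac C{\sqrt n}+\frac{6L}n\sum_{t=1}^nE\|\widehat f_t-m\|_2^2,$$

*where $C$ depends only on $B_0$, $\tau$ and an upper bound for $\sum_j\beta(j)+n\beta(b)$.*

Under geometric mixing, $b$ can be a multiple of $\log n$. The theorem covers cross-validated penalties, imperfectly optimized networks and inconsistent learners. The $n^{-1/4}$ rate now determines only whether the interval has root-$n$ length, and the procedure does not need to know whether that rate holds.

### 3.3 Gaussian limits and feasible inference

Let $\widehat\theta_n:=n^{-1}\sum_t\phi_t(\widehat\nu_t)$. Let $\widehat\Omega_n$ be the Bartlett long-run variance estimate computed from these scores with bandwidth $M_n$. Laws may now vary with $n$.

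**Theorem 2 (Gaussian inference).** *Suppose Assumptions 1–2 and Appendix Assumptions A1–A2 hold, with simultaneous error bounds $a_n,c_n,d_n,e_n$. If*

$$\sqrt n\,\{d_n(a_n+c_n)+a_n^2(a_n+e_n)\}\to0, \tag{6}$$

*then $\sqrt n\,(\widehat\theta_n-\theta)/\widehat\Omega_n^{1/2}\Longrightarrow N(0,1)$.*

With an exact proxy, one may set $\alpha=0$, and rates $a_n,e_n=o(n^{-1/6})$ suffice. For score (5) with an exact proxy, (6) follows from (1), because $\|f-m\|_3^3\le\|f-m\|_2^2$.

The proxy can also prevent degeneracy. Take Example 1 with $h=1$, squared loss, $\alpha=0$ and a benchmark equal to $m$. The first-order population score is identically zero. Score (2) instead equals $-(Y_t-m)(V_t-m)$. This is a martingale difference, and its variance is positive when both conditional variances are.

## 4 Minimax limits for Markov predictors

### 4.1 Rates

We represent a black-box fit by a known reference law. Let $(W_t)$ be any stationary Markov chain on a standard Borel space, with marginal $\pi$. Assume that its pair law $Q_0$ has a density with respect to $\pi\otimes\pi$ that is bounded away from zero and infinity.

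Under the reference law $P_0$, the state is $X_t=(W_t,U_t)$. The variables $U_t$ are independent, uniform on $[0,1)$, and independent of $(W_t)$. Thus the fit treats one continuous predictor as irrelevant. Let $Y_t=y(W_{t+1})$ and $S_t=y(W_{t-1})$, where $y$ takes values in $[0,1]$ and is not almost surely constant. Write $m_0$ and $\delta_0$ for the forecast and time asymmetry under $P_0$.

The target is $\theta(P)=E_PH\{m_P(X_t)\}$ with $H\in C^3[0,1]$. We assume that neither $H''(m_0)$ nor $H'''(m_0)$ vanishes almost surely. The loss $(1+4y)(y-z)^2$ used for neural probability forecasts by Quaini (2026) gives $H'''=24$.

Let $\mathcal P(a,d)$ consist of the stationary Markov laws $P$ on the same state space such that

- the law of $(X_0,X_1)$ has a density in $[1-a,1+a]$ with respect to its law under $P_0$, and
- $\|\delta_P-\delta_0\|_\infty\le d$.

The entire transition law is therefore known to accuracy $a$, so no further nuisance function learned to that accuracy can help. Define

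$$\mathcal R_n(a,d):=\inf_{\widehat\theta}\sup_{P\in\mathcal P(a,d)}\big[E_P\{\widehat\theta-\theta(P)\}^2\big]^{1/2},$$

where $\widehat\theta$ may use $X_0,\dots,X_{n+1}$ and $P_0$.

**Theorem 3 (Minimax rate).** *Uniformly over $n^{-1/4}\le a\le1/2$ and $0\le d\le\infty$,*

$$\mathcal R_n(a,d)\asymp n^{-1/2}+a\min(a,d)+a^3.$$

*The rate is attained by averaging (5) with $\lambda=1$, $f=m_0$ and $V_t=S_t+\delta_0$. If $P_0$ is reversible and $d=0$, the lower bound also holds within the reversible laws.*

When $d\ge a$, the quadratic term in (1) is necessary. When $d\lesssim a^2$, the threshold for root-$n$ estimation is exactly $a\asymp n^{-1/6}$. No use of longer lags or of the rest of the path improves it.

### 4.2 Efficiency

Let $\sigma_+^2$ and $\sigma_-^2$ be the conditional variances of $Y_t$ and $S_t$ given $W_t$ under $P_0$. Let $\Omega_1$ be the long-run variance under $P_0$ of (5) without its last term, at $f=m_0$ and $V_t=S_t+\delta_0$. Put

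$$\Omega_2:=\tfrac14E\{H''(m_0)^2\sigma_+^2\sigma_-^2\}>0.$$

**Theorem 4 (Exact variance bound).** *Suppose either*

*(i) $\lambda=1$, $\sqrt n\,d_n\to\infty$ and $\sqrt n\,a_nd_n\to0$; or*

*(ii) $\lambda=1/2$, $d_n=0$ and $P_0$ is reversible.*

*Then*

$$n\mathcal R_n(a_n,d_n)^2\longrightarrow\begin{cases}\Omega_1,&n^{-1/2}\ll a_n\ll n^{-1/4},\\ \Omega_1+\Omega_2,&n^{-1/4}\ll a_n\ll n^{-1/6}.\end{cases}$$

*The average of (5) attains the second limit. Omitting its last term attains the first.*

The first limit is the classical semiparametric bound for Markov chains (Greenwood and Wefelmeyer, 1995, 1999). The second shows that the variance added by the proxy is unavoidable throughout the range in which the proxy is needed.

### 4.3 Length of intervals without learning conditions

**Proposition 2 (Length bounds).** *Fix $\tau<1/2$, and let $\mathcal C$ be any interval computed from the data.*

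*(i) If $\mathcal C$ has coverage at least $1-\tau$ on $\mathcal P(1/2,0)$, then $\sup_{P\in\mathcal P(a,0)}E_P|\mathcal C|\gtrsim a^2$ for $0<a\le1/2$.*

*(ii) If $\mathcal C$ has coverage at least $1-\tau$ on $\mathcal P(1/2,\infty)$, then $E_{P_0}|\mathcal C|\gtrsim1$.*

By part (i), the length in Theorem 1 has optimal order for $a\ge n^{-1/4}$. By part (ii), without information on time asymmetry a valid interval cannot shrink even when the fit is perfect.

## 5 Dense linear forecasts and persistent predictors

An exact proxy is generally unavailable when predictors have many unknown degrees of persistence. The bias of a proxy must then be traded against its variance. We solve this problem in a Gaussian linear model, where outcomes are no longer bounded.

Let $(X_t)$ be a centered stationary Gaussian first-order vector autoregression of any dimension, with nonsingular covariance $\Sigma$. Put

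$$\Pi:=\Sigma^{-1/2}E(X_tX_{t-1}^{\mathrm T})\Sigma^{-1/2}.$$

Let $Y_t=m(X_t)+\varepsilon_t$ with $m$ linear. The errors are independent $N(0,\sigma^2)$ variables, independent of the predictor path, with $\sigma^2\in[1/2,2]$. A given linear fit $f$ satisfies $\|f-m\|_2\le a$. The target is $\sigma^2$. Under the asymmetric loss $(y-z)^2+k(z-y)_+^2$, the population risk is $(1+k/2)\sigma^2$.

We assume only that the numerical range $\{x^*\Pi x:x\text{ complex},\ \|x\|=1\}$ lies in a known set $\Lambda$. This set is a compact convex subset of the open unit disc, is symmetric about the real axis, and excludes zero. It either has nonempty interior or is a nondegenerate real interval. For interpretation, the numerical range lies in $\{\operatorname{Re}z\ge\varrho\}$ exactly when every linear combination of the predictors has first-order autocorrelation at least $\varrho$.

Let $\omega\in(0,1)$ be the harmonic measure of $\Lambda$ at zero. It is the probability that planar Brownian motion started at zero hits $\Lambda$ before the unit circle. Let $\mathcal R_n^\Lambda(a)$ be the minimax root mean squared error for $\sigma^2$, over all dimensions, based on $(X_t,Y_t)_{t=1}^n$.

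**Theorem 5 (Minimax exponent under persistence).** *For every $\epsilon>0$, uniformly over $n^{-1/4}\le a\le1$,*

$$n^{-1/2}(\sqrt n\,a^2)^{\omega-\epsilon}\lesssim\mathcal R_n^\Lambda(a)\lesssim n^{-1/2}(\sqrt n\,a^2)^{\omega+\epsilon},$$

*with constants depending only on $\Lambda$ and $\epsilon$.*

Independent predictors correspond to the exponent one and the error $a^2$. Dense high-dimensional models then admit no consistent estimator without learning; see Verzelen and Gassiat (2018) and Kong and Valiant (2018).

Persistence instead gives the rate $n^{-(1-\omega)/2+o(1)}$ at $a=1$. If $\Lambda\subset[\varrho,1)$, comparison with a radial slit gives

$$\omega\le\frac2\pi\arcsin\frac{1-\varrho}{1+\varrho}$$

(Ransford, 1995, Section 4.5). The error without any learning is then $O(n^{-0.39})$ for $\varrho=0.5$ and $O(n^{-0.48})$ for $\varrho=0.9$.

The estimator is score (2) for squared loss, with $V_t-f$ a filter of past residuals. In effect, it extrapolates the residual autocovariances to lag zero. Separating a persistent signal from noise through autocovariances is familiar (Hansen and Lunde, 2014), as is the role of harmonic measure in analytic continuation (Trefethen, 2020). The lower bound shows that no use of the predictors themselves improves the exponent.

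## 6 Conclusion

The accuracy needed for inference on population forecast risk depends on the dynamics of the data. For Markov predictors, the quadratic barrier concerns only the time-asymmetric part of the forecast. Removing that part gives a sharp $n^{-1/6}$ threshold, an exact efficiency bound and intervals valid for every learner. For exogenous persistent predictors, the gain is measured by a harmonic measure.

The results concern rules with complete predictors. The Markov lower bounds treat risks of the form $E\,H(m)$, so they do not establish that the terms $d_nc_n$ and $a_n^2e_n$ in (6) are separately necessary. Theorem 5 determines the exponent but leaves subpolynomial factors open.

## Appendix A. Technical conditions

Observation spaces are standard Borel, and fitted functions are jointly measurable. Constants are uniform in $n$.

**Assumption A1 (Loss and nuisance bounds).**

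(i) The functions $g$ and $\dot g$ are bounded, and $\dot g(x,y,\cdot)$ is $L$-Lipschitz on $[0,1]$. All functions $\alpha,\gamma,v$ considered are bounded by a common constant.

(ii) The derivative $\ddot{\bar g}(x,\cdot)$ exists and is Lipschitz, uniformly in $x$.

Asymmetric squared loss satisfies (i). It satisfies (ii) when the outcome has a bounded conditional density.

**Assumption A2 (Mixing and localization).**

(i) The coefficients $\beta(j)$ decay geometrically, uniformly in $n$, and $n\beta(b)\to0$.

(ii) There are a deterministic $\alpha_*$ and a deterministic exact proxy $v_*$ with the following property. With probability tending to one, simultaneously over $t$, the errors of $\widehat\nu_t$ are at most $a_n,c_n,d_n,e_n$, and

$$a_n+e_n+\|\widehat\alpha_t-\alpha_*\|_2+\|\widehat v_t-v_*\|_2\le\rho_n.$$

(iii) For $\nu_*:=(m,\alpha_*,\gamma_0,v_*)$, the long-run variance $\Omega_n$ of $\phi_t(\nu_*)$ is bounded away from zero. Also $M_n\to\infty$, $M_n/n\to0$ and $M_n\rho_n^2\to0$.

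The limit $\alpha_*$ need not equal $\alpha_0$.

# Supplement

## S1 Proof of the population result

*Proof of Proposition 1.* Put $u:=m-f$. Given $X_t$, the expression in braces in (2) is a function of $Y_t$, while $V_t-f$ is a function of $S_t$ with mean $u+D_v$. Assumption 1 therefore gives

$$E\{\phi_t(\nu)\mid X_t\}=\bar g(f)+\dot{\bar g}(f)u+\tfrac12\gamma u^2+\{\dot{\bar g}(f)-\alpha+\tfrac12\gamma u\}D_v. \tag{S1}$$

By Assumption A1(i), $|\bar g(m)-\bar g(f)-\dot{\bar g}(f)u|\le Lu^2/2$. Taking $D_v=0$ and $\gamma=\pm L$ proves (3). The same factorization gives $E\{(Y_t-f)(V_t-f)\mid X_t\}=u^2$.

Under Assumption A1(ii),

$$|\bar g(m)-\bar g(f)-\dot{\bar g}(f)u-\tfrac12\gamma_0u^2|\lesssim|u|^3,\qquad|\dot{\bar g}(f)-\alpha_0|\le L|u|.$$

Thus (S1) differs from $\bar g(m)$ by at most a constant times

$$|u|^3+|\gamma-\gamma_0|u^2+(|\alpha-\alpha_0|+|u|)|D_v|.$$

Hölder's inequality proves (4). ∎

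## S2 Proofs of the inference results

We use the conditional form of absolute regularity. The conditional law of $(Z_s:s\ge t+j)$ given $\mathcal F_t$ is at a random total variation distance $T$ from the unconditional law, with $ET\le\beta(j)$. For an $\mathcal F_t$-measurable random function bounded by $B$, the two integrals differ by at most $2BT$.

**Lemma S1 (Variance under refitting).** *Let $h_t$ be $\mathcal F_{t-b}$-measurable random functions with $|h_t|\le B$, $\int h_t\,dP=0$ and $\int h_t^2\,dP\le\rho^2$, where $P$ is the law of $Z_t$. For $J\subset\{1,\dots,n\}$,*

$$E\Big\{\sum_{t\in J}h_t(Z_t)\Big\}^2\le C_B|J|\Big[\sum_{j\ge0}\min\{\rho^2,\beta(j)\}+n\beta(b)\Big].$$

*Proof.* Write $\Delta_t:=h_t(Z_t)$. Conditioning on $\mathcal F_{t-b}$ gives $E\Delta_t^2\le\rho^2+B^2\beta(b)$. By Cauchy–Schwarz, the same bound holds for $|E\Delta_{t-j}\Delta_t|$.

For $j\ge1$, put $i:=\min(j,b)$. Both $\Delta_{t-j}$ and $h_t$ are $\mathcal F_{t-i}$-measurable, so $|E\Delta_{t-j}\Delta_t|\le2B^2\beta(i)$. Combining the two bounds gives, for all $j\ge0$,

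$$|E\Delta_{t-j}\Delta_t|\le C_B[\min\{\rho^2,\beta(j)\}+\beta(b)].$$

Sum over pairs of dates. ∎

*Proof of Theorem 1.* We have $|x_k^\pm(\vartheta)|\le2B_0b/\sqrt n\le1/6$. Each product is therefore positive and monotone in $\vartheta$, so $\mathcal C_n$ is an interval.

*Coverage.* Fix a sign and write $x_k:=x_k^\pm(\theta)$. All fits used in $J_k$ are $\mathcal F_{(k-2)b}$-measurable. With these fits held fixed, (3) shows that $x_k$ has nonpositive mean under the unconditional law of the block. Hence $E(x_k\mid\mathcal F_{(k-2)b})\le T_k$, where $T_k\ge0$ and $ET_k\le\beta(b)$.

Along the blocks of one parity, define a process starting from $\tau/4$. Set $\mathcal W_k:=1$ if $\mathcal W_{k-2}=1$, and otherwise set $\mathcal W_k:=\min\{1,\mathcal W_{k-2}(1+x_k)\}$. Then $\mathcal W_{k-2}$ is $\mathcal F_{(k-2)b}$-measurable and

$$\mathcal W_k\le\mathcal W_{k-2}+\mathcal W_{k-2}\mathbf 1\{\mathcal W_{k-2}<1\}x_k.$$

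It follows that $E\mathcal W_k\le E\mathcal W_{k-2}+\beta(b)$.

If the product over all blocks is at least $(4/\tau)^2$, the product over one parity is at least $4/\tau$. The corresponding process then ends at one. Markov's inequality and a union bound over parities and signs bound the noncoverage probability by $\tau+2(n/b)\beta(b)$.

*Length.* Let $\vartheta\in[\theta,B_0]$, and let $\mu_t$ be the population mean of $\phi_t^+(\widehat f_t)$. Write $x_k^+(\vartheta)=x_k'-x_k''-N_k$, where

$$x_k':=\frac{b(\vartheta-\theta)}{\sqrt n},\qquad x_k'':=\frac1{\sqrt n}\sum_{t\in J_k}(\mu_t-\theta),\qquad N_k:=\frac1{\sqrt n}\sum_{t\in J_k}\{\phi_t^+(\widehat f_t)-\mu_t\}.$$

Both $x_k'$ and $x_k''$ lie in $[0,1/6]$, so $x_k^+(\vartheta)^2\le x_k'/2+x_k''/2+3N_k^2$. Put $\bar a^2:=n^{-1}\sum_t\|\widehat f_t-m\|_2^2$. Using (3) and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\sum_k\log\{1+x_k^+(\vartheta)\}\ge\tfrac12\sqrt n(\vartheta-\theta)-\tfrac32\sqrt nL\bar a^2-\sum_kN_k-3\sum_kN_k^2.$$

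Every such $\vartheta$ in $\mathcal C_n$ therefore satisfies

$$\vartheta-\theta\le3L\bar a^2+n^{-1/2}\Big\{4\log(4/\tau)+2\Big|\sum_kN_k\Big|+6\sum_kN_k^2\Big\}.$$

Lemma S1, applied to all dates and to each block, bounds the expectation of the braces. The other sign treats $\vartheta\le\theta$ in the same way. ∎

*Proof of Theorem 2.* Replace $\widehat\nu_t$ by $\nu_*$ whenever it violates the bounds in Assumption A2(ii). This preserves measurability and changes nothing with probability tending to one. By (S1), $E\phi_t(\nu_*)=\theta$.

The score is Lipschitz in the values of its four nuisance functions. Hence $\phi_t(\widehat\nu_t)-\phi_t(\nu_*)$ has population $L^2$ norm $O(\rho_n)$. By (4) and (6), its population mean is $o(n^{-1/2})$, uniformly in $t$. Apply Lemma S1 to its centered version. Since $\sum_j\min\{C\rho_n^2,\beta(j)\}\to0$ by dominated convergence,

$$\sqrt n(\widehat\theta_n-\theta)=n^{-1/2}\sum_t\{\phi_t(\nu_*)-\theta\}+o_{\mathrm p}(1).$$

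The summands form a bounded, stationary and geometrically mixing array. Along any subsequence on which $\Omega_n$ converges, the normalized sum is asymptotically normal with that limiting variance (Francq and Zakoïan, 2005).

For the variance estimate we use two facts from Quaini (2026, Lemmas S1–S2). First, the Bartlett estimator is consistent for such an array when $M_n\to\infty$ and $M_n/n\to0$. Second, perturbing the sequence by an amount with empirical root mean square $r$ changes the estimate by $O_{\mathrm p}(M_n^{1/2}r+M_nr^2)$. Here $Er^2\lesssim\rho_n^2+\beta(b)$, so $\widehat\Omega_n-\Omega_n\to0$ in probability. Slutsky's theorem completes the proof. ∎

## S3 Proofs of the Markov minimax results

### S3.1 Hidden heterogeneity with an explicit path likelihood

Let $Q$ be a pair law with equal marginals $\pi_Q$ and with $dQ/dQ_0\in[1/2,3/2]$. Under the chain it generates, let $m_\pm$ and $\sigma_\pm^2$ be the conditional means and variances of $y(W_{t\pm1})$ given $W_t$. Both conditional laws dominate a fixed multiple of $\pi$, so the variances are bounded away from zero. The variables

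$$\eta_t^\pm:=\{y(W_{t\pm1})-m_\pm(W_t)\}/\sigma_\pm^2(W_t)$$

are therefore uniformly bounded. Let $P_Q$ be the law of this chain augmented by independent uniform variables $U_t$.

**Lemma S2 (Splitting a chain).** *Let $A(w,r)$ and $B(w,r)$ have sufficiently small supremum norms and integrate to zero over $r\in[0,1)$. Put $\kappa(w):=\int A(w,r)B(w,r)\,dr$. For every $N$, there is a stationary Markov law $P_\xi$, indexed by a random $\xi$, with the following properties.*

*(a) Its pair density relative to $P_Q$ is within $C(\|A\|_\infty+\|B\|_\infty)$ of one. Its time asymmetry is within $\|A-B\|_\infty$ of that of $P_Q$. It is reversible if $Q$ is symmetric and $A=B$.*

*(b) For every $\xi$,*

$$\theta(P_\xi)=\iint H\{m_+(w)+A(w,r)\}\,dr\,\pi_Q(dw).$$

*(c) Averaged over $\xi$, the law of $(X_0,\dots,X_{n+1})$ is within $(n+2)^2/N$ in total variation of the law $\bar P$ defined by*

$$\frac{d\bar P}{dP_Q}=\prod_{t=1}^n\{1+\kappa(W_t)\eta_t^+\eta_t^-\}. \tag{S2}$$

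*Proof.* First construct a chain $(W_t,R_t)$. Let its pair density, relative to $Q$ and two Lebesgue measures, be

$$\{1+A(W_t,R_t)\eta_t^+\}\{1+B(W_{t+1},R_{t+1})\eta_{t+1}^-\}. \tag{S3}$$

Integrating over $R_{t+1}$ removes the second factor. Integrating next over $W_{t+1}$ given $W_t$ removes the first. The same argument works backward. Both marginals therefore equal $\pi_Q\otimes\mathrm{Leb}$, and (S3) defines a stationary chain.

Under $Q$ we have $E\{y(W_{t\pm1})\eta_t^\pm\mid W_t\}=1$. The forward and backward conditional means of the new chain are thus $m_++A$ and $m_-+B$. If $Q$ is symmetric and $A=B$, then (S3) is symmetric.

The path density is the product of (S3) over $t=0,\dots,n$. For $1\le t\le n$, the variable $R_t$ enters only through

$$\{1+B(W_t,R_t)\eta_t^-\}\{1+A(W_t,R_t)\eta_t^+\},$$

whose integral is $1+\kappa(W_t)\eta_t^+\eta_t^-$. The factors containing $R_0$ and $R_{n+1}$ integrate to one. Hence the path of $W$ has density (S2).

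It remains to encode $R_t$ in the observed predictor $U_t$. Let $\xi_0,\dots,\xi_{N-1}$ be independent and uniform on $[0,1)$. Let the $I_t$ be independent and uniform on $\{0,\dots,N-1\}$, independently of everything else. Put

$$U_t:=\{I_t+\operatorname{frac}(R_t-\xi_{I_t})\}/N.$$

For fixed $\xi$, the map $(I_t,R_t)\mapsto U_t$ is a bijection that carries the uniform law to the uniform law. So $(W_t,U_t)$ is a stationary Markov chain, and its law $P_\xi$ satisfies (a) and (b).

The indices $I_0,\dots,I_{n+1}$ are distinct except with probability at most $(n+2)^2/N$. Conditionally on $(W,R,I)$ with distinct indices, averaging over $\xi$ makes the fractional parts independent and uniform. This proves (c). ∎

The target in (b) does not depend on $\xi$ or $N$, and estimators may be truncated to the range of $H$. Letting $N\to\infty$ for fixed $n$, we may therefore prove lower bounds as if the data had law $\bar P$. In particular, two splittings of $Q$ with the same $\kappa$ cannot be distinguished.

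### S3.2 Rates and interval lengths

Let $\zeta(r)$ take the values $\pm1$ on sets of measure $1/2$. Let $\chi(r)$ equal $2$ on a set of measure $1/3$ and $-1$ elsewhere. Then $\int\chi=0$ and $\int\chi^2=\int\chi^3=2$. Let $\varsigma(w)\in\{-1,1\}$ be the sign of $H'''\{m_0(w)\}$, chosen as $1$ at zero.

Choose a set $\mathcal E$ of positive probability on which $H''(m_0)$ has one sign and is bounded away from zero. Put

$$\Theta(s):=\iint H(m_0+s\mathbf 1_{\mathcal E}\zeta)\,dr\,d\pi.$$

For small $s\ge0$, the derivative $\Theta'(s)=\frac12E[\mathbf 1_{\mathcal E}\{H'(m_0+s)-H'(m_0-s)\}]$ has constant sign and satisfies $|\Theta'(s)|\gtrsim s$. Hence, for small $s,s'\ge0$,

$$|\Theta(s)-\Theta(s')|\gtrsim|s^2-s'^2|. \tag{S4}$$

Below, $Q=Q_0$ and $c_0>0$ is a sufficiently small constant.

*Proof of Theorem 3.* *Upper bound.* Under $P\in\mathcal P(a,d)$, the forward and backward transition densities relative to $P_0$ lie between $(1-a)/(1+a)$ and $(1+a)/(1-a)$. Therefore

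$$\|m_P-m_0\|_\infty\le4a,\qquad\|\delta_P-\delta_0\|_\infty\le\min(8a,d).$$

By (4), the stated estimator has bias $O\{a\min(a,d)+a^3\}$. All laws in the class satisfy a common Doeblin condition, so its variance is $O(1/n)$.

*The cubic term.* Compare the two splittings $A=B=\pm c_0a\varsigma\chi$. They belong to $\mathcal P(a,0)$ and have the same $\kappa=2c_0^2a^2$. By Taylor's formula and uniform continuity of $H'''$, their targets differ by

$$(c_0a)^3\big\{\tfrac23E|H'''(m_0)|+o(1)\big\}, \tag{S5}$$

where $o(1)$ vanishes as $c_0\to0$, uniformly over $a\le1$. Thus $\mathcal R_n\gtrsim a^3$.

*The product term.* Put $j:=\min(1,d/a)$. Compare $A=B=c_0a\mathbf 1_{\mathcal E}\zeta$ with

$$A=(1+j)c_0a\mathbf 1_{\mathcal E}\zeta,\qquad B=(1+j)^{-1}c_0a\mathbf 1_{\mathcal E}\zeta.$$

The two splittings have the same $\kappa$. The second has $\|A-B\|_\infty\le2jc_0a\le d$, so both belong to $\mathcal P(a,d)$. By (S4), their targets differ by at least a multiple of $ja^2=a\min(a,d)$.

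*The root-$n$ term.* Compare $A=B=0$ with $A=B=c_0n^{-1/4}\mathbf 1_{\mathcal E}\zeta$. Both belong to $\mathcal P(a,0)$, because $a\ge n^{-1/4}$. Under $P_0$, each $\kappa\eta_t^+\eta_t^-$ has mean zero given $W_0,\dots,W_t$. Successive conditioning bounds the second moment of (S2) by $(1+Cc_0^4/n)^n$. The total variation distance is thus at most $1/2$. By (S4), the targets differ by at least a multiple of $n^{-1/2}$, and Le Cam's two-point inequality applies.

The cubic and root-$n$ comparisons have $A=B$, which proves the statement about reversible laws. ∎

*Proof of Proposition 2.* Suppose $\mathcal C$ is valid for two splittings with the same $\kappa$. Under either mixture it then contains both targets with probability at least $1-2\tau-o(1)$ as $N\to\infty$. Its supremum expected length over the laws in that mixture is therefore at least $1-2\tau$ times the distance between the targets.

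For (ii), compare $A=B=0$ with $A=c_0\mathbf 1_{\mathcal E}\zeta$, $B=0$. Both have $\kappa=0$, and (S4) separates their targets by a constant.

For (i), put $\chi_a(r):=\chi(r/a^2)\mathbf 1\{r<a^2\}$. The splittings $A=B=\pm c_0\varsigma\chi_a$ belong to $\mathcal P(1/2,0)$ and have $\kappa=2c_0^2a^2$. Their targets differ by $a^2$ times the value of (S5) at $a=1$. One of these targets is therefore at distance $\gtrsim a^2$ from the target of $A=B=c_0a\varsigma\chi$. That splitting has the same $\kappa$ and belongs to $\mathcal P(a,0)$. ∎

### S3.3 The variance bound

*Proof of Theorem 4.* We first treat $n^{-1/4}\ll a_n\ll n^{-1/6}$. Under $P_0$, the last term of (5) is

$$\psi_t:=k_1(W_t)\eta_t^+\eta_t^-,\qquad k_1:=\tfrac12H''(m_0)\sigma_+^2\sigma_-^2.$$

It has variance $\Omega_2$. It has mean zero given $(W_i:i\le t)$ and also given $(W_i:i\ge t)$. It is therefore serially uncorrelated, and uncorrelated with every bounded function of any pair $(W_i,W_{i+1})$. The full score has long-run variance $\Omega:=\Omega_1+\Omega_2$.

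*Upper bound.* By (4), the bias is $o(n^{-1/2})$ uniformly over the class. Since $a_n\to0$, each autocovariance of the score converges uniformly over the class to its value under $P_0$. The common Doeblin condition gives a summable envelope. Hence $\limsup n\mathcal R_n^2\le\Omega$.

*A submodel.* In case (i), put

$$F(w,w'):=H\{m_0(w)\}+H'\{m_0(w)\}\{y(w')-m_0(w)\}-\theta(P_0).$$

In case (ii), replace $F$ by its symmetrization. In both cases, $F_t:=F(W_t,W_{t+1})$ has long-run variance $\Omega_1$. Define

$$G_+(w):=\sum_{j\ge0}E(F_j\mid W_0=w),\qquad G_-(w):=\sum_{j<0}E(F_j\mid W_0=w),$$

$$G(w,w'):=\sum_{j\in\mathbb Z}E(F_j\mid W_0=w,W_1=w')=F(w,w')+G_-(w)+G_+(w').$$

These series converge uniformly by the Doeblin condition. The conditional mean of $G$ given either coordinate is $G_++G_-$ at that coordinate. Thus $Q_s:=(1+sG)Q_0$ is a pair law with equal marginals for small $|s|$. It is symmetric in case (ii).

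The score of its transition density at $s=0$ is

$$\dot k(w,w')=F(w,w')+G_+(w')-G_+(w).$$

This is a martingale difference that differs from $F_t$ by a telescoping term. Its variance is therefore $\Omega_1$.

The forecast $m_s$ under $Q_s$ is uniformly within $O(|s|)$ of $m_0$. Taylor's formula gives

$$E_{Q_s}H(m_s)=\theta(P_0)+E_{Q_s}F+O(s^2).$$

Its derivative at zero is $E(FG)=\sum_jE(F_0F_j)=\Omega_1$.

Choose $\epsilon_n$ with $n^{-1/2}\ll\epsilon_n\ll a_n^2$, and with $\epsilon_n\ll d_n$ in case (i). Fix $C_1>\|k_1\|_\infty$. For $|s|\le\epsilon_n$, apply Lemma S2 to $Q_s$ with

$$A=B=\kappa_s^{1/2}\zeta,\qquad\kappa_s:=C_1\epsilon_n+sk_1.$$

The resulting pair densities relative to $P_0$ are $1+O(\epsilon_n^{1/2})$. The time asymmetry changes by $O(\epsilon_n)$ in case (i) and remains zero in case (ii). These laws therefore belong to $\mathcal P(a_n,d_n)$ for large $n$.

*The target derivative.* The target is $\theta_n(s)=E_{Q_s}J(m_s,\kappa_s)$, where

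$$J(z,\kappa):=\tfrac12\{H(z+\kappa^{1/2})+H(z-\kappa^{1/2})\}.$$

This function is continuously differentiable up to $\kappa=0$, where $\partial_\kappa J=H''(z)/2$. Uniformly over $|s|\le\epsilon_n$,

$$\theta_n'(s)\to\Omega_1+\tfrac12E\{H''(m_0)k_1\}=\Omega.$$

*The information.* Under $\bar P_s$, the process $W$ is stationary, being a component of the chain (S3). By (S2), it is a second-order Markov chain. Its transition density is that of $Q_s$ multiplied by $1+\kappa_s\eta_{t,s}^+\eta_{t,s}^-$, where $\eta_{t,s}^\pm$ is computed under $Q_s$.

The conditional means and variances under $Q_s$ are rational in $s$, with bounded coefficients and denominators bounded away from zero. The derivative of the log transition density therefore converges uniformly to $\dot k(W_t,W_{t+1})+\psi_t$. The density of three consecutive states relative to $P_0$ converges uniformly to one. Conditional scores are martingale differences, so the Fisher information is

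$$\mathcal I_n(s)=O(1)+n\{E(\dot k+\psi_t)^2+o(1)\}=n\{\Omega+o(1)\},$$

uniformly over $|s|\le\epsilon_n$.

Take a squared-cosine prior $\varpi$ on $[-\epsilon_n,\epsilon_n]$. Its Fisher information is $\mathcal I(\varpi)=O(\epsilon_n^{-2})=o(n)$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error below by

$$\frac{(\int\theta_n'\,d\varpi)^2}{\int\mathcal I_n\,d\varpi+\mathcal I(\varpi)}=\frac{\Omega+o(1)}n.$$

*The faster learning regime.* If $n^{-1/2}\ll a_n\ll n^{-1/4}$, omit $\psi_t$ from the estimator. Its bias is $O(a_n^2)=o(n^{-1/2})$. For the lower bound, use $A=B=0$ and replace $\epsilon_n\ll a_n^2$ by $\epsilon_n\ll a_n$. The same calculations give $\Omega_1$. ∎

## S4 Proof of Theorem 5

Write $x_n:=\sqrt n\,a^2\ge1$ and $\widehat\varepsilon_t:=Y_t-f(X_t)$. Let $m(X_t)-f(X_t)=\mathbf u^{\mathrm T}\Sigma^{-1/2}X_t$, so that $\|\mathbf u\|\le a$. The residual autocovariances are

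$$\Gamma_j=\sigma^2\mathbf 1\{j=0\}+\mathbf u^{\mathrm T}\Pi^j\mathbf u,\qquad j\ge0.$$

For a unit vector $x$, we have $\|(z-\Pi)x\|\ge|z-x^*\Pi x|$. Hence

$$\|(z-\Pi)^{-1}\|_{\rm op}\le1/\operatorname{dist}(z,\Lambda),\qquad z\notin\Lambda. \tag{S6}$$

Cauchy's formula on a circle of radius below one that encloses $\Lambda$ shows that $\|\Pi^j\|_{\rm op}$ decays geometrically. Thus $\sum_j(1+j)|\Gamma_j|\le C$ in every dimension.

### S4.1 Upper bound

Let $p(z)=\sum_jp_jz^j$ be analytic near the closed unit disc, with $p(0)=1$. Write $\|p\|_{\mathbb T}$ for its maximum modulus on the unit circle. Define

$$\widehat\sigma^2:=\operatorname{Re}\sum_{j=0}^{n-1}\frac{p_j}n\sum_{t=j+1}^n\widehat\varepsilon_t\widehat\varepsilon_{t-j}.$$

Since $|p_j|\le\|p\|_{\mathbb T}$, its mean is

$$\sigma^2+\operatorname{Re}\mathbf u^{\mathrm T}p(\Pi)\mathbf u+O(\|p\|_{\mathbb T}/n).$$

It is $1/n$ times a Gaussian quadratic form whose Toeplitz matrix has operator norm at most $\|p\|_{\mathbb T}$. The residual covariance matrix has bounded operator norm, so the variance is $O(\|p\|_{\mathbb T}^2/n)$. Therefore

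$$\{E(\widehat\sigma^2-\sigma^2)^2\}^{1/2}\lesssim n^{-1/2}\|p\|_{\mathbb T}+a^2\|p(\Pi)\|_{\rm op}. \tag{S7}$$

The open disc with $\Lambda$ removed is doubly connected. Let $\Phi$ map it conformally onto an annulus $\{r_0<|z|<1\}$, with the unit circles corresponding. By reflection, $\Phi$ extends analytically across the unit circle. The function $\log|\Phi|/\log r_0$ is harmonic, with boundary values one on $\Lambda$ and zero on the circle. Hence $|\Phi(0)|=r_0^\omega$.

Fix $r\in(r_0,r_0^\omega)$. Using a circle of radius slightly above one, define

$$P_N(z):=\frac1{2\pi i}\oint\frac{\Phi(s)^N}{s-z}\,ds.$$

Move the contour to the curve $\{|\Phi|=r\}$, which encloses $\Lambda$. The point zero and the unit circle lie between the two contours. At those points, the residue theorem gives

$$P_N(z)=\Phi(z)^N+O(r^N).$$

For the matrix argument $\Pi$, no singularity is crossed. Thus (S6) gives $\|P_N(\Pi)\|_{\rm op}\lesssim r^N$.

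For $N$ at least some fixed $N_0$, we have $|P_N(0)|\ge r_0^{\omega N}/2$. With $p:=P_N/P_N(0)$, the right side of (S7) is at most

$$Cr_0^{-\omega N}(n^{-1/2}+a^2r^N).$$

Take the least $N\ge N_0$ with $r^N\le1/x_n$. The bound becomes $Cn^{-1/2}x_n^{\omega\log r_0/\log r}$. Its exponent tends to $\omega$ as $r\downarrow r_0$.

### S4.2 Lower bound

*An analytic inequality.* Let $p$ be a power series with real coefficients and $\sum_jp_j^2=1$. Put $s_p:=\sup_\Lambda|\operatorname{Re}p|$. We claim that there are exponents $\omega'\le\omega$, arbitrarily close to $\omega$, for which

$$|p(0)|\le C_2s_p^{\omega'}, \tag{S8}$$

with $C_2\ge1$ independent of $p$.

If $\Lambda$ is a real interval, put $\Lambda':=\Lambda$. Then $|p|\le s_p$ on $\Lambda'$. Otherwise, convexity and symmetry give a real interior point $z_*$ of $\Lambda$. Let $\Lambda'$ be a slight contraction of $\Lambda$ toward $z_*$. The interior gradient bound for the harmonic function $\operatorname{Re}p$ gives $|p'|\le Cs_p$ on $\Lambda'$. Since $p(z_*)$ is real, $|p|\le Cs_p$ there as well.

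Let $\omega'$ be the harmonic measure of $\Lambda'$. Brownian motion that hits a convex body immediately enters its interior, so $\omega'$ can be made arbitrarily close to $\omega$.

Let $h_p$ be the Poisson integral of the boundary values of $\log^+|p|$. Then $h_p\ge0$ and $h_p(0)\le1$. The subharmonic function $\log|p|-h_p$ is nonpositive in the disc and is at most $\log(Cs_p)$ on $\Lambda'$. By the two-constants theorem (Ransford, 1995, Section 4.3), its value at zero is at most $\omega'\log(Cs_p)$. This proves (S8).

*Nearly identical autocovariances.* Let $\mathcal K\subset\ell^2$ be the convex set of sequences

$$\Big(\sum_i\mu_i\operatorname{Re}z_i^j\Big)_{j\ge0},$$

where the sum is finite, $z_i\in\Lambda$, and the real weights satisfy $\sum_i|\mu_i|\le1$. Put

$$\mathbf e_0:=(1,0,\dots),\qquad\iota:=1/(4x_n),\qquad M:=\iota^{1-\omega'}/C_2.$$

We claim that $\operatorname{dist}(M\mathbf e_0,\mathcal K)\le\iota$. Otherwise, separation in $\ell^2$ gives a real unit sequence $p$ with $Mp(0)>\iota+s_p$. This contradicts (S8), which implies

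$$Mp(0)\le\iota^{1-\omega'}s_p^{\omega'}\le\iota+s_p.$$

Choose an element of $\mathcal K$ within $2\iota$ of $M\mathbf e_0$, and split its weights as $\mu_i=\mu_i^+-\mu_i^-$. Let $\Sigma=I$, and let $\Pi$ have one real $2\times2$ block representing multiplication by each $z_i$. This matrix is normal, with eigenvalues $z_i$ and $\bar z_i$. Its numerical range therefore lies in $\Lambda$.

Let $\mathbf u^\pm$ have $i$th block $a(\mu_i^\pm)^{1/2}(1,0)^{\mathrm T}$. Then $\|\mathbf u^\pm\|\le a$. Use noise variance $1$ with $\mathbf u^+$ and noise variance $1+a^2M$ with $\mathbf u^-$.

The two residual autocovariance sequences differ by at most $2a^2\iota$ in $\ell^2$. Both covariance matrices dominate the identity, and their squared Frobenius distance is at most $8na^4\iota^2=1/2$. The Kullback–Leibler divergence is at most half this squared distance. By Pinsker's inequality, the two residual laws are within $8^{-1/2}$ in total variation.

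*Observing the predictors.* Take as predictors $J$ independent copies of this autoregression. Give copy $l$ the coefficient $J^{-1/2}\varsigma_l\mathbf u^\pm$, where the $\varsigma_l$ are independent random signs. Every choice of signs belongs to the model, and the predictor law is the same under both hypotheses.

Fix $n$ and let $J\to\infty$. Conditionally on the predictors, the $n$-vector of signals is $J^{-1/2}$ times a signed sum of $J$ vectors. These vectors are independent and identically distributed Gaussian. By the strong law and the Lindeberg theorem, the conditional law of the signal converges almost surely to their common Gaussian law.

After convolution with the noise, the conditional residual density converges pointwise to the corresponding unconditional density above. Scheffé's lemma and bounded convergence show that residuals and predictors become independent in total variation. For large $J$, the two joint mixture laws are therefore within $1/2$ of each other.

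Their targets differ by $a^2M\asymp n^{-1/2}x_n^{\omega'}$. Le Cam's two-point inequality completes the proof. ∎
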